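# Short Proofs of the Convexity and Min-Max Theorems for Generalized Skew Bisubmodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Tanigawa, and Yoshida proved two main theorems about real-valued functions on pairs of disjoint subsets of a finite set, normalized to vanish at the empty pair. Such a function is generalized skew bisubmodular exactly when its Lovász-type extension is convex, and in that case its minimum is given by a min-max formula over an associated polyhedron. We give short, self-contained proofs of both theorems for arbitrary positive skew parameters. They rest on one lemma: a generalized skew bisubmodular function that vanishes on a maximal chain is nonnegative. No result on submodular functions, no uncrossing, and no duality theorem is used.

## 1 Introduction

Let $V$ be a set of $n$ elements, and let $3^V$ consist of the pairs $\mathbf X=(X_+,X_-)$ of disjoint subsets of $V$. Fix a pair $\boldsymbol\alpha=(\alpha^+,\alpha^-)$ of vectors in $\mathbb R_{>0}^V$. We identify each $\mathbf X\in 3^V$ with the vector given by

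$$
\mathbf X(v)=\begin{cases}\alpha^+(v)&\text{if } v\in X_+,\\ -\alpha^-(v)&\text{if } v\in X_-,\\ 0&\text{otherwise.}\end{cases}
$$

Linear interpolation along chains extends any $f:3^V\to\mathbb R$ to a function $\widehat f$ on $\mathbb R^V$. This construction is modelled on that of Lovász [15], whose extension of a set function is convex exactly when the set function is submodular. Qi [17] treated the case $\alpha^+=\alpha^-\equiv1$, which corresponds to bisubmodularity.

Huber, Krokhin, and Powell [13] introduced skew bisubmodularity, which corresponds to $\alpha^+\equiv 1$ and a constant $\alpha^-\in(0,1]$. Fujishige, Tanigawa, and Yoshida [10] defined $\boldsymbol\alpha$-bisubmodularity for every $\boldsymbol\alpha$ and proved that it is equivalent to the convexity of $\widehat f$ [10, Theorem 7]. They also proved a min-max theorem [10, Theorem 11], which extends the bisubmodular one [3, 7]. Combinatorial minimization algorithms followed in [9]. For related convexity theorems on polar spaces and on $\sigma$-algebras, see Hirai [11] and Zhang [19].

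The convexity proof in [10] reflects and rescales each orthant to obtain a submodular polyhedron, applies Edmonds' greedy theorem [5], and then passes from the constraints of one orthant to all constraints. Huber and Krokhin [12] gave a different proof for the parameters of [13]. They identify $\widehat f$ with the convex closure of $f$ by uncrossing an optimal probability distribution, using a quadratic potential. The min-max theorem has a separate proof in [10], which perturbs pairs of coordinates and assembles a minimizer from intersections and unions of tight pairs.

Here both theorems are derived from Lemma 3, whose proof applies the defining inequality once. Convexity follows by subtracting a linear function. The min-max theorem then follows by looking at the point of the polyhedron nearest to the origin.

Several ingredients are known, and we reprove those that we use.

- The facts in Section 2 and the implication from convexity to $\boldsymbol\alpha$-bisubmodularity are from [10, 12].
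- The linear function that we subtract is the usual greedy vector [4, 5, 10].
- Moving an optimum toward a greedy solution one coordinate at a time is a familiar exchange device. It is used for $k$-submodular maximization in [14, 18].
- Reading a minimizer from the signs of the Euclidean minimum-norm point is Fujishige's idea for submodular functions [6, 8]; see also [2].

The contribution is the direct argument for Lemma 3 and the resulting short route to both theorems.

We write $\mathbf X\subseteq\mathbf Y$ if $X_+\subseteq Y_+$ and $X_-\subseteq Y_-$, and use $\subset$ for strict inclusion. The unit vector of $v$ is $e_v$, and $\langle\cdot,\cdot\rangle$ is the standard inner product. As in [10], all functions on $3^V$ are real-valued and vanish at $\mathbf 0=(\emptyset,\emptyset)$.

## 2 Chains and Skew Bisubmodularity

We define the extension in Section 2.1 and $\boldsymbol\alpha$-bisubmodularity in Section 2.2. Both definitions are those of [10], written in coordinates.

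### 2.1 Chain decompositions and the extension

For $c\in\mathbb R^V$ put $\operatorname{sgn}(c)=(\{v\mid c(v)>0\},\{v\mid c(v)<0\})\in3^V$.

**Proposition 1.** *Each $c\in\mathbb R^V$ has exactly one expression*

$$
c=\sum_{i=1}^m\lambda_i\mathbf A_i,\qquad \mathbf 0\subset\mathbf A_1\subset\cdots\subset\mathbf A_m,\qquad \lambda_1,\dots,\lambda_m>0. \tag{1}
$$

*The sum is empty if $c=\mathbf 0$, and otherwise $\mathbf A_m=\operatorname{sgn}(c)$.*

*Proof.* Members of a chain never have opposite signs in a coordinate, so nothing cancels in (1). This settles $c=\mathbf 0$, and for $c\ne\mathbf 0$ it forces $\mathbf A_m=\operatorname{sgn}(c)$. Since some coordinate is nonzero in $\mathbf A_m$ alone, it also forces $\lambda_m=\min\{c(v)/\mathbf A_m(v)\mid c(v)\neq0\}$. With these choices $\operatorname{sgn}(c-\lambda_m\mathbf A_m)\subset\mathbf A_m$, so existence and uniqueness follow by induction on the size of the support. $\square$

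For $f:3^V\to\mathbb R$ and $c$ as in (1), define

$$
\widehat f(c)=\sum_{i=1}^m\lambda_i f(\mathbf A_i). \tag{2}
$$

The function $\widehat f$ is positively homogeneous and agrees with $f$ on $3^V$. Formula (2) remains valid if the chain has repeated members or contains $\mathbf 0$.

A maximal chain of $3^V$ has the form $\mathbf 0=\mathbf C_0\subset\mathbf C_1\subset\cdots\subset\mathbf C_n$, where each step makes one more coordinate nonzero. In particular, $\mathbf C_1,\dots,\mathbf C_n$ form a basis of $\mathbb R^V$.

### 2.2 The defining inequality

For $v\in V$ let

$$
r(v)=\frac{\min\{\alpha^+(v),\alpha^-(v)\}}{\max\{\alpha^+(v),\alpha^-(v)\}}\in(0,1].
$$

The operations $\cap$ and $\cup_t$ $(0\le t<1)$ on $3^V$ act coordinatewise. If the values $\mathbf X(v),\mathbf Y(v)$ are named $p,q$ so that $|p|\ge|q|$, the operations are given by the following table.

| Case | $(\mathbf X\cap\mathbf Y)(v)$ | $(\mathbf X\cup_t\mathbf Y)(v)$ |
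|---|---|---|
| $q=p$ | $p$ | $p$ |
| $q=0\neq p$ | $0$ | $p$ |
| $pq<0$ | $0$ | $0$ if $t<r(v)$, and $p$ if $t\ge r(v)$ |

Let $0=t_0<t_1<\cdots<t_{k+1}=1$ list the set $\{0,1\}\cup\{r(v)\mid v\in V\}$, and put $w_j=t_{j+1}-t_j$. The weights $w_0,\dots,w_k$ are positive and sum to $1$. A function $f:3^V\to\mathbb R$ is *$\boldsymbol\alpha$-bisubmodular* if

$$
f(\mathbf X)+f(\mathbf Y)\ \ge\ f(\mathbf X\cap\mathbf Y)+\sum_{j=0}^k w_j f(\mathbf X\cup_{t_j}\mathbf Y)\qquad(\mathbf X,\mathbf Y\in3^V). \tag{3}
$$

Linear functions satisfy (3) with equality, by the next identity.

**Lemma 2.** *For all $\mathbf X,\mathbf Y\in3^V$,*

$$
\mathbf X+\mathbf Y=(\mathbf X\cap\mathbf Y)+\sum_{j=0}^k w_j\,(\mathbf X\cup_{t_j}\mathbf Y).
$$

*Proof.* In the three rows of the table, coordinate $v$ of the right-hand side is $2p$, $p$, and $(1-r(v))p$, respectively. In each case this equals $p+q$. $\square$

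## 3 Maximal Chains and Convexity of $\widehat f$

The following lemma is the main step.

**Lemma 3.** *If an $\boldsymbol\alpha$-bisubmodular function $g$ vanishes on a maximal chain $\mathbf C_0\subset\cdots\subset\mathbf C_n$, then $g\ge0$ on $3^V$.*

*Proof.* Among the minimizers of $g$, choose $\mathbf X$ with $\langle\mathbf X,\mathbf C_n\rangle$ largest. It suffices to show that $\mathbf X=\mathbf C_n$.

If not, there is an $i$ with $\mathbf C_{i-1}\subseteq\mathbf X$ and $\mathbf C_i\not\subseteq\mathbf X$. Then $\mathbf X\cap\mathbf C_i=\mathbf C_{i-1}$. Since $g(\mathbf C_{i-1})=g(\mathbf C_i)=0$, inequality (3) for $\mathbf X$ and $\mathbf C_i$ reads

$$
g(\mathbf X)\ \ge\ \sum_{j=0}^k w_j\,g(\mathbf X\cup_{t_j}\mathbf C_i).
$$

The right-hand side is an average with positive weights, so $\mathbf X'=\mathbf X\cup_0\mathbf C_i$ is also a minimizer.

Let $v$ be the coordinate in which $\mathbf C_{i-1}$ and $\mathbf C_i$ differ. Outside $v$, the vectors $\mathbf X'$ and $\mathbf X$ agree. At $v$, either $\mathbf X(v)=0$ and $\mathbf X'(v)=\mathbf C_n(v)$, or $\mathbf X(v)\mathbf C_n(v)<0$ and $\mathbf X'(v)=0$. In both cases $\langle\mathbf X',\mathbf C_n\rangle>\langle\mathbf X,\mathbf C_n\rangle$, contrary to the choice of $\mathbf X$. $\square$

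For any $f:3^V\to\mathbb R$ let

$$
\mathrm P(f)=\{x\in\mathbb R^V\mid \langle\mathbf X,x\rangle\le f(\mathbf X)\ \text{ for all }\mathbf X\in3^V\}.
$$

If $c$ is written as in (1) and $x\in\mathrm P(f)$, then

$$
\widehat f(c)-\langle c,x\rangle=\sum_{i=1}^m\lambda_i\bigl(f(\mathbf A_i)-\langle\mathbf A_i,x\rangle\bigr)\ \ge\ 0, \tag{4}
$$

with equality exactly when $f(\mathbf A_i)=\langle\mathbf A_i,x\rangle$ for every $i$.

**Theorem 4** ([10, Corollary 6 and Theorem 7]). *For $f:3^V\to\mathbb R$ with $f(\mathbf 0)=0$, the following are equivalent.*

(i) *$f$ is $\boldsymbol\alpha$-bisubmodular.*

(ii) *$\mathrm P(f)\neq\emptyset$, and $\widehat f(c)=\max\{\langle c,x\rangle\mid x\in\mathrm P(f)\}$ for every $c\in\mathbb R^V$.*

(iii) *$\widehat f$ is convex.*

*Proof.* (i)⇒(ii). Given $c$, extend its chain in (1) to a maximal chain $\mathbf C_0\subset\cdots\subset\mathbf C_n$. Let $x$ solve $\langle\mathbf C_i,x\rangle=f(\mathbf C_i)$ for $i=1,\dots,n$. The function $g=f-\langle\cdot,x\rangle$ vanishes on this chain and is $\boldsymbol\alpha$-bisubmodular by Lemma 2. Lemma 3 gives $g\ge0$, that is, $x\in\mathrm P(f)$. This $x$ attains equality in (4).

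(ii)⇒(iii). A maximum of linear functions is convex.

(iii)⇒(i). Convexity and positive homogeneity give $f(\mathbf X)+f(\mathbf Y)\ge\widehat f(\mathbf X+\mathbf Y)$. The table shows that

$$
\mathbf X\cap\mathbf Y\subseteq\mathbf X\cup_{t_0}\mathbf Y\subseteq\cdots\subseteq\mathbf X\cup_{t_k}\mathbf Y.
$$

By Lemma 2 and (2), $\widehat f(\mathbf X+\mathbf Y)$ is therefore the right-hand side of (3). $\square$

The same argument yields the local criterion of [10, Theorem 8], whose bisubmodular case is due to Ando, Fujishige, and Naitoh [1]. It is not needed in Section 4.

**Corollary 5.** *A function $f:3^V\to\mathbb R$ with $f(\mathbf 0)=0$ is $\boldsymbol\alpha$-bisubmodular if and only if both of the following hold.*

(a) *$f(\mathbf X)+f(\mathbf Y)\ge f(\mathbf X\cap\mathbf Y)+f(\mathbf X\cup_0\mathbf Y)$ whenever $\mathbf X(v)\mathbf Y(v)\ge0$ for all $v$.*

(b) *For each $v\in V$ and each $\mathbf Z\in 3^V$ with support $V\setminus\{v\}$,*

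$$
\alpha^-(v)f(\mathbf Z+\alpha^+(v)e_v)+\alpha^+(v)f(\mathbf Z-\alpha^-(v)e_v)\ge(\alpha^+(v)+\alpha^-(v))f(\mathbf Z).
$$

*Proof.* If $f$ is $\boldsymbol\alpha$-bisubmodular, then (a) is a case of (3), and (b) follows from the convexity of $\widehat f$.

Conversely, (a) and (b) are preserved when a linear function is subtracted. By the proof of Theorem 4, it is thus enough to establish Lemma 3 for functions $g$ satisfying (a) and (b). The proof of that lemma used (3) only to obtain $g(\mathbf X')\le g(\mathbf X)$, so we derive this inequality again, in the same notation.

Put $d=\mathbf C_i-\mathbf C_{i-1}$. If $\mathbf Z\supseteq\mathbf C_{i-1}$ and $\mathbf Z(v)=0$, then (a) for $\mathbf Z$ and $\mathbf C_i$ gives $g(\mathbf Z+d)\le g(\mathbf Z)$. When $\mathbf X(v)=0$, take $\mathbf Z=\mathbf X$ and we are done. Otherwise put $d'=\mathbf X-\mathbf X'$ and take $\mathbf Z\supseteq\mathbf X'$ with support $V\setminus\{v\}$. Since $g(\mathbf Z+d)\le g(\mathbf Z)$, condition (b) gives $g(\mathbf Z+d')\ge g(\mathbf Z)$. Now (a) for $\mathbf X$ and $\mathbf Z$ gives $g(\mathbf X)-g(\mathbf X')\ge g(\mathbf Z+d')-g(\mathbf Z)\ge0$. $\square$

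## 4 The Min-Max Theorem

Following [10], for $x\in\mathbb R^V$ write

$$
\|x\|_{\boldsymbol\alpha}=\sum_{v:\,x(v)>0}\alpha^-(v)x(v)-\sum_{v:\,x(v)<0}\alpha^+(v)x(v).
$$

Maximizing in each coordinate separately shows that

$$
\|x\|_{\boldsymbol\alpha}=\langle\operatorname{sgn}(-x),-x\rangle=\max_{\mathbf X\in3^V}\langle\mathbf X,-x\rangle. \tag{5}
$$

**Theorem 6** (cf. [10, Theorem 11]). *If $f:3^V\to\mathbb R$ is $\boldsymbol\alpha$-bisubmodular and $f(\mathbf 0)=0$, then*

$$
\min\{\|x\|_{\boldsymbol\alpha}\mid x\in\mathrm P(f)\}=\max\{-f(\mathbf X)\mid\mathbf X\in3^V\}.
$$

*The minimum is attained at the point $x^*$ of $\mathrm P(f)$ of least Euclidean norm, and the maximum at $\mathbf A=\operatorname{sgn}(-x^*)$.*

*Proof.* For $x\in\mathrm P(f)$ and $\mathbf X\in3^V$, (5) gives $\|x\|_{\boldsymbol\alpha}\ge-\langle\mathbf X,x\rangle\ge-f(\mathbf X)$. It remains to prove equality for $x^*$ and $\mathbf A$.

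The set $\mathrm P(f)$ is closed and convex, and it is nonempty by Theorem 4, so $x^*$ exists. For $x\in\mathrm P(f)$, the function $\varepsilon\mapsto\|x^*+\varepsilon(x-x^*)\|_2^2$ on $[0,1]$ is smallest at $0$, whence $\langle x^*,x-x^*\rangle\ge0$. In other words, $x^*$ maximizes $\langle c,\cdot\rangle$ over $\mathrm P(f)$ for $c=-x^*$.

By Theorem 4(ii), equality holds in (4) for $c$ and $x^*$. If $c\neq\mathbf 0$, the last member of the chain of $c$ is $\mathbf A$, and so $f(\mathbf A)=\langle\mathbf A,x^*\rangle$. If $c=\mathbf 0$, the same equation holds because $\mathbf A=\mathbf 0$. By (5),

$$
-f(\mathbf A)=\langle\mathbf A,-x^*\rangle=\|x^*\|_{\boldsymbol\alpha}.\qquad\square
$$

## 5 Concluding Remarks

The simplification comes from the choice of the pair to which (3) is applied. The classical bisubmodular argument [8, Section 3.5(b)], adapted in [10, Lemma 4], pairs $\mathbf X$ with the top $\mathbf C_n$ of the chain. It needs the inequalities inside the orthant of $\mathbf C_n$ to be known already, which is the role of the greedy theorem. In the skew case there is a further obstacle, since $\mathbf X\cup_t\mathbf C_n$ may lie outside that orthant when $t>0$.

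Lemma 3 instead pairs a minimizer with the first member of the chain that it does not contain. Two terms of (3) then vanish, and the terms with $t>0$ are bounded below by the minimum, wherever they lie. Only $\cup_0$ has to be examined, and only in one coordinate.

Once Theorem 4(ii) is available, the formula in Theorem 6 can also be obtained from a general minimax theorem; see [16] for a duality approach in the bisubmodular case. The nearest-point argument needs no such theorem, and it identifies an optimal solution on each side.
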